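\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.95in]{geometry}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\ProS}{\mathsf{ProS}}
\newcommand{\Next}{\mathsf{Next}}

\title{Short Proofs for School Choice with Feature-based Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Yokoo study school choice with $n$ students and $m$ colleges, where each student combines the features of a college using random weights. We give short proofs of their main results. With two features, deferred acceptance with iterated comparison vectors admits no misreport that helps with probability above $1/2$. We obtain this from a median, in place of a seven-case transitivity lemma. That incentive property rules out any positive approximation of the best probability of stability (ProS), which we show using one uncertain student. Maximizing ProS is NP-hard even with two features, which we show by a direct reduction from \textsc{Clique}. Their remaining main claim, that proposing to the most likely favorite gives the ratio $(1/n)^n$, needs a correction. It holds when $m\le n$, by their own counting argument, but it fails for $n=2$ and $m\ge 10$. The guarantee valid for all instances is $(1/m)^n$.
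\end{abstract}

\section{Introduction}
Student-proposing deferred acceptance (DA) is the standard solution to the school choice problem, because its outcome is stable and no student gains by lying~\citep{gale1962,dubins1981,roth1982,abdulkadiroglu2003}. Both guarantees presume that students know how they rank the colleges.

\citet{zhang2026} drop this presumption. Their students can grade every college on every feature, but are unsure how much each feature will matter. Stability then becomes a random event, whose probability is called $\ProS$. Incentive compatibility (IC) comes in degrees: IC-C excludes misreports that help with probability one, and IC-R excludes those that help with probability above $1/2$. Their main result is a trade-off. No algorithm combines IC-R with a positive approximation of $\ProS$, while each goal alone is met by a version of DA. The version called LOICV is IC-R for two features, and the version called HERF is IC-C and approximates $\ProS$. They also show that exact optimization is NP-hard.

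This paper reproves these results, as listed in Table~\ref{tab:results}. The main simplification concerns LOICV. The original proof computes pairwise probabilities, analyzes seven cases to obtain a form of transitivity, and then excludes cycles in a digraph. All it needs from these steps is one college that no rival beats with probability above $1/2$, and the student's favorite at her median weight is such a college. The hardness proof also shrinks, and no longer rests on an inapproximability theorem.

For HERF we claim a correction rather than a simplification. The original counting argument is already short, but its last step assumes $m\le n$, which is not part of the model. Without a restriction on $m$ the stated ratio is false (Proposition~\ref{prop:false}). The other statements in the table are proved in their original generality.

\begin{table}[t]
\caption{The results of \citet{zhang2026}, in their numbering, and the proofs given here. $F$ is the set of features.}\label{tab:results}
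\centering
\begin{tabular}{llll}
\toprule
\textbf{Result} & \textbf{Original} & \textbf{Here} & \textbf{Argument here}\\ \midrule
Maximizing $\ProS$ is NP-hard, $|F|=2$ & Thms.~1, 10 & Thm.~\ref{thm:hard} & \textsc{Clique}\\
IC-R excludes a positive ratio, $|F|=2$ & Thm.~2 & Thm.~\ref{thm:imp} & one uncertain student\\
HERF has ratio $(1/n)^n$ \emph{if $m\le n$} & Thm.~5 & Thm.~\ref{thm:herf} & counting, as in the original\\
This ratio is tight for $m=n$, $|F|=2$ & Prop.~3 & Prop.~\ref{prop:tight} & quadratic scores\\
HERF and LOICV are IC-C & part of Thm.~6 & Thm.~\ref{thm:ic}(a) & the same counting\\
LOICV is IC-R, $|F|=2$ & Thm.~7 & Thm.~\ref{thm:ic}(b) & a median\\ \bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:related} credits earlier work, and Section~\ref{sec:model} fixes the model. Section~\ref{sec:negative} proves the negative results. Sections~\ref{sec:methods} and~\ref{sec:properties} define and analyze the two methods. Section~\ref{sec:additional} treats two side issues, and Section~\ref{sec:conclusion} concludes.

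\section{Related Work}\label{sec:related}
The closest work is \citet{zhang2026}, and we know of no other proofs of its results. The model, the methods and the reduction to ordinary DA are taken from there. So are the counting argument for HERF and the ideas of a compromise college (Theorem~\ref{thm:imp}) and of cyclic priorities (Proposition~\ref{prop:tight}). The stability probability, and its product form under one-sided uncertainty, are due to \citet{aziz2020}. Zhang and Yokoo's two-feature hardness proof adapts a reduction of \citet{aziz2020} that starts from a gap theorem of \citet{halldorsson2007}. That route also yields an approximation gap, which is not part of the stated theorem and which we do not reprove.

Our treatment of incentives borrows from voting theory. If the possible weights of one student are viewed as voters, then HERF is the plurality rule, and LOICV refines the maximin rule of \citet{simpson1969} and \citet{kramer1977}. The median argument is classical in that setting~\citep{black1948,grandmont1978,rothstein1991}, as are supermajority versions in higher dimensions~\citep{greenberg1979,caplin1991}. We claim only its application to this model.

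Apart from the NP-hardness of \textsc{Clique}~\citep{karp1972}, the results in Table~\ref{tab:results} use one outside theorem. It is the strategy-proofness of ordinary DA (Fact~\ref{fact:da}), which the original proof invokes at the same point.

\section{The Model}\label{sec:model}
There is a set $N$ of $n$ students, a set $M$ of $m$ colleges and a set $F$ of features. Each college has a positive capacity and a strict priority order over $N$. Student $s$ has a utility $u_s^f(c)\in[0,1]$ for each college $c$ and feature $f$. She also has a random weight vector $w_s$, whose entries are nonnegative and sum to one. Its distribution is arbitrary, and different students' weights are independent. At weight $w$ her utility for $c$ is
\[ v_s(c,w)=\sum_{f\in F}w^f u_s^f(c). \]
We write $c\succeq_s d$ for the event $v_s(c,w_s)\ge v_s(d,w_s)$, and $c\succ_s d$ for the strict inequality. Ties are allowed, and being unmatched is worse than any college. When $|F|=2$ we write $t\in[0,1]$ for the weight of the first feature. The possible utilities of a college are then exactly the affine functions of $t$ from $[0,1]$ to $[0,1]$.

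\medskip
\noindent\textbf{Probability of Stability.} A matching $\pi$ gives each student $s$ at most one college $\pi(s)$ and respects capacities. A college is \emph{open} to $s$ if it has a free seat or holds a student of lower priority. The pair $(s,c)$ \emph{blocks} if $c$ is open to $s$ and $c\succ_s\pi(s)$. The probability that no pair blocks is, by independence,
\begin{equation}\label{eq:product}
\ProS(\pi)=\prod_{s\in N}\Pr[\pi(s)\succeq_s c\text{ for every $c$ open to $s$}].
\end{equation}

\begin{definition}
An algorithm is \emph{$\alpha$-optimal} on a class of instances if, on each of them, its output has $\ProS$ at least $\alpha\max_\pi\ProS(\pi)$.
\end{definition}

\noindent\textbf{Incentive Compatibility.} A student may misreport both her utilities and her weight distribution.

\begin{definition}
Suppose $s$ receives $\pi(s)$ when truthful and $\pi'(s)$ after a misreport, with all other reports fixed. The \emph{gain probability} of the misreport is $\Pr[\pi'(s)\succ_s\pi(s)]$, computed from her true data. An algorithm is \emph{IC-C} if every gain probability is less than $1$, and \emph{IC-R} if every gain probability is at most $1/2$.
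\end{definition}

\section{Impossibilities and Intractability}\label{sec:negative}
Both negative results need only two features, uniform weights, unit capacities and a priority order common to all colleges.

\begin{theorem}\label{thm:hard}
Finding a matching of maximum $\ProS$ is NP-hard, even with $|F|=2$, uniform weights, unit capacities and a common priority order.
\end{theorem}
\begin{proof}
Let a graph $G=(V,E)$ and an integer $2\le k\le|V|$ be an instance of \textsc{Clique}. The colleges are the vertices $V$ and a set $H$ of $|E|$ further colleges. Put $\varepsilon=1/m=1/(|V|+|E|)$. There are two kinds of students, and the first kind has priority over the second.
\begin{itemize}
\item There are $k$ \emph{guards}, each with utility $1$ on $V$ and $0$ on $H$.
\item For each edge there is an \emph{edge student}, with utility $1-\varepsilon$ on $H$, utility $t$ on the two ends of her edge, and $0$ elsewhere.
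\end{itemize}
Call a matching \emph{regular} if it places all guards in $V$ and all edge students in $H$. In a regular matching, let $K$ be the set of guarded vertices and $e(K)$ the number of edges inside $K$. No guard blocks. An edge student blocks exactly when her edge is not inside $K$ and her weight satisfies $t>1-\varepsilon$. Hence
\[ \ProS=(1-\varepsilon)^{|E|-e(K)}\ \ge\ 1-|E|\varepsilon\ =\ |V|\varepsilon\ >\ \varepsilon. \]
Every other matching has $\ProS\le\varepsilon$. Indeed, a guard outside $V$ surely blocks with an unguarded vertex. If all guards are in $V$ but some edge student is outside $H$, then a college of $H$ is empty, and she blocks with it whenever $t<1-\varepsilon$.

An optimal matching is therefore regular and maximizes $e(K)$ over all $k$-sets $K\subseteq V$. Its guarded set is a clique if and only if $G$ has a $k$-clique.
\end{proof}

All feature utilities in this reduction lie in $\{0,1-1/m,1\}$, so unequal ones differ by at least $1/m$. It therefore also proves Theorem~10 of \citet{zhang2026}, which asserts hardness under this separation and uniform weights.

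\begin{theorem}\label{thm:imp}
Fix any $n\ge1$ and $m\ge3$, and let $|F|=2$. No algorithm is both IC-R and $\alpha$-optimal for some $\alpha>0$ on the instances of this size.
\end{theorem}
\begin{proof}
Take unit capacities and a common priority order headed by $s$, and give the other students utility $0$ everywhere. By~\eqref{eq:product}, $\ProS(\pi)$ is at most the probability that $\pi(s)$ is a favorite college of $s$. Equality holds when the others fill the remaining seats in priority order. Let $s$ have uniform $t$ and utilities
\[ t,\qquad 1-t,\qquad \tfrac12+\varepsilon \]
for $c_1,c_2,c_3$, where $0<\varepsilon<1/2$, and utility $0$ for any other college.

Consider an IC-R algorithm that is $\alpha$-optimal with $\alpha>0$. If $s$ reports utility $1$ for $c_3$ and $0$ elsewhere, she must receive $c_3$, since any other outcome has $\ProS=0$. Under her true data, $c_3$ beats each other outcome with probability at least $1/2+\varepsilon$. So IC-R forces the algorithm to give her $c_3$ when she is truthful as well. But $c_3$ is her favorite with probability $2\varepsilon$, and $c_1$ with probability $1/2-\varepsilon$. Thus $\alpha\le2\varepsilon/(1/2-\varepsilon)$, and letting $\varepsilon\to0$ gives a contradiction.
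\end{proof}

\section{Methods}\label{sec:methods}
In \emph{generalized deferred acceptance} (GDA), each unmatched student $s$ proposes to a college $\Next_s(A)\in A$, where $A$ is the set of colleges that have not yet rejected her. Each college keeps its highest-priority applicants up to capacity and rejects the rest. The process stops when every unmatched student has been rejected everywhere. The function $\Next_s$ depends only on the report of $s$. Random tie-breaking is covered by fixing the coins in advance.

For $c\in A\subseteq M$, define
\[ p_s(c,A)=\Pr[c\succeq_s d\text{ for all }d\in A],\qquad q_s(c,A)=\min_{d\in A}\Pr[c\succeq_s d]. \]

\noindent\textbf{Higher Expected Ranking First (HERF).} The college $\Next_s(A)$ maximizes $p_s(\cdot,A)$.

\medskip
\noindent\textbf{Lexicographic Order of Iterated Comparison Vectors (LOICV).} For each $c\in A$, sort the numbers $\Pr[c\succeq_s d]$, $d\in A\setminus\{c\}$, in increasing order. The college $\Next_s(A)$ has the lexicographically largest vector. We use only the consequence that it maximizes $q_s(\cdot,A)$.

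\medskip
At every weight some college is best in $A$, so $\sum_{c\in A}p_s(c,A)\ge1$. Since also $q_s\ge p_s$, every nonempty $A$ satisfies
\begin{equation}\label{eq:count}
\max_{c\in A}q_s(c,A)\ \ge\ \max_{c\in A}p_s(c,A)\ \ge\ 1/m.
\end{equation}

The next fact and lemma contain everything we need about the matching process.

\begin{fact}[\citealp{dubins1981,roth1982}; see \citealp{abdulkadiroglu2003} for capacities]\label{fact:da}
In student-proposing DA with strict lists and strict priorities, a student who changes only her own list cannot obtain a college that her original list ranks above her original outcome.
\end{fact}

\begin{lemma}\label{lem:da}
Let $\pi$ be the truthful outcome of GDA, and let $A_s$ be the set of colleges that never reject $s$ in this run. Then $A_s$ contains every college open to $s$, and every college she can obtain by a misreport. If $A_s\ne\emptyset$, then $\pi(s)=\Next_s(A_s)$.
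\end{lemma}
\begin{proof}
A college that rejects $s$ stays full of higher-priority students, so it is not open to her. If $A_s\neq\emptyset$, she ends at the target of her last proposal, which is $\Next_s(A_s)$. Finally, GDA is ordinary DA on the lists obtained by repeatedly choosing $\Next_s(A)$ and deleting it from $A$, starting with $A=M$. The colleges outside $A_s$ are those listed above her outcome. A misreport changes only her own list, so by Fact~\ref{fact:da} it yields none of them.
\end{proof}

\section{Properties of Methods}\label{sec:properties}
\subsection{Probability of Stability}

\begin{theorem}\label{thm:herf}
For any number of features, GDA with HERF outputs a matching with $\ProS\ge(1/m)^n$. In particular, it is $(1/n)^n$-optimal on instances with $m\le n$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:da}, the factor of $s$ in~\eqref{eq:product} is $1$ if $A_s=\emptyset$. Otherwise it is at least $p_s(\pi(s),A_s)$, which is at least $1/m$ by~\eqref{eq:count}. The optimum is at most $1$.
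\end{proof}

The next two examples use the quadratic score of \citet{brier1950}. For $a\in[0,1]$, let
\[ b_a(t)=1-t(1-t)-(t-a)^2=1-t+2at-a^2. \]
This is affine in $t$, with endpoint values $1-a^2$ and $2a-a^2$ in $[0,1]$, so it is a valid two-feature utility. It is below $1$ for $0<t<1$, and it is larger the closer $a$ is to $t$. A student \emph{spreads evenly} over $r$ colleges if their utilities are the functions $b_a$, with $a$ ranging over the midpoints of $r$ equal subintervals of $[0,1]$. For uniform $t$, each of these colleges is the best of the $r$ with probability $1/r$.

\begin{proposition}\label{prop:tight}
For $m=n\ge2$ and $|F|=2$, the worst-case ratio of HERF is exactly $(1/n)^n$.
\end{proposition}
\begin{proof}
Take unit capacities, and let $c_i$ rank $s_{i+1}$ first and $s_i$ last, with indices modulo $n$. Each $s_i$ spreads evenly over all colleges. Her weight is the midpoint belonging to $c_i$ with probability $\varepsilon>0$, and is uniform otherwise. HERF matches each $s_i$ to $c_i$, leaving all other colleges open to her. So its $\ProS$ is $(\varepsilon+(1-\varepsilon)/n)^n$. Giving each college its top student has $\ProS=1$. Now let $\varepsilon\to0$.
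\end{proof}

Theorem~5 of \citet{zhang2026} states the ratio $(1/n)^n$ with no condition on $m$. In fact, no positive ratio depending only on $n$ holds for HERF.

\begin{proposition}\label{prop:false}
For $n=|F|=2$ and every $m\ge3$, there is an instance on which HERF has ratio at most $2/(m-1)$. This is below $(1/n)^n=1/4$ when $m\ge10$.
\end{proposition}
\begin{proof}
Take unit capacities and uniform weights, and give $s_1$ priority everywhere. Student $s_1$ has utility $t$ for $c_1$, utility $1/3$ for $c_2$, and $0$ elsewhere. Student $s_2$ has utility $1$ for $c_1$ and spreads evenly over the other $m-1$ colleges. Under HERF both propose to $c_1$, and $s_2$ is rejected. Wherever she goes next, \eqref{eq:product} gives $\ProS=\frac23\cdot\frac1{m-1}$. Matching $s_1$ to $c_2$ and $s_2$ to $c_1$ gives $\ProS=\frac13$.
\end{proof}

\subsection{Incentive Compatibility}

\begin{theorem}\label{thm:ic}
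For all capacities, priorities and weight distributions:
\begin{enumerate}
\item[(a)] GDA with HERF or with LOICV is IC-C, for any number of features;
\item[(b)] GDA with LOICV is IC-R when $|F|=2$.
\end{enumerate}
\end{theorem}
\begin{proof}
A misreport that leaves $s$ unmatched gains nothing, so suppose that it gives her a college $d$. By Lemma~\ref{lem:da}, $d\in A_s$ and $\pi(s)=\Next_s(A_s)$. Hence
\begin{equation}\label{eq:gain}
\Pr[d\succ_s\pi(s)]\ \le\ 1-q_s(\pi(s),A_s).
\end{equation}

(a) For both methods, \eqref{eq:count} and $q_s\ge p_s$ give $q_s(\pi(s),A_s)\ge1/m>0$.

(b) Let $\tau$ be a median of her weight $t$, so that $[0,\tau]$ and $[\tau,1]$ each have probability at least $1/2$. Let $c$ be a best college of $A_s$ at weight $\tau$. For any $c'\in A_s$, the difference $v_s(c,t)-v_s(c',t)$ is affine in $t$ and nonnegative at $\tau$. It is therefore nonnegative on all of $[0,\tau]$ or on all of $[\tau,1]$. Thus $q_s(c,A_s)\ge1/2$. Since LOICV maximizes $q_s(\cdot,A_s)$, the right side of~\eqref{eq:gain} is at most $1/2$.
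\end{proof}

\section{Additional Issues}\label{sec:additional}
\subsection{The Transitivity Lemma}
The original proof of Theorem~\ref{thm:ic}(b) relies on Lemma~2 of \citet{zhang2026}, which says that for two features the relation $\Pr[c\succeq_s d]\ge1/2$ is transitive. This can fail when the median is not unique, so the proof above also closes a gap.

\begin{example}
Let $t$ be $0$ or $1$ with equal probability, and let $c_1,c_2,c_3$ have utilities $t/2$, $1-t$ and $(1+t)/2$. Then $\Pr[c_1\succeq_s c_2]=\Pr[c_2\succeq_s c_3]=1/2$, but $\Pr[c_1\succeq_s c_3]=0$.
\end{example}

\subsection{More Features}
The median argument extends to any number of features through the centerpoint theorem of \citet{rado1946}: for every Borel probability measure on $\mathbb{R}^r$, there is a point $z$ such that each closed half-space containing $z$ has measure at least $1/(r+1)$. The extension gives a precise sense in which the incentive guarantee of LOICV is best possible.

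\begin{proposition}\label{prop:more}
Let $|F|=k\ge2$. Under GDA with LOICV, every gain probability is at most $1-1/k$. No smaller bound holds for any algorithm that returns a stable matching whenever the reported utilities do not depend on the weights.
\end{proposition}
\begin{proof}
The weights lie in an affine space of dimension $k-1$. Let $z$ be a centerpoint of the distribution of $w_s$ in that space, and let $c$ maximize $v_s(\cdot,z)$ over $A_s$. For each $c'\in A_s$, the set where $v_s(c,\cdot)\ge v_s(c',\cdot)$ is the whole space or a closed half-space containing $z$. So $q_s(c,A_s)\ge1/k$, and~\eqref{eq:gain} gives the bound.

For the converse, take one student and $k$ colleges, with colleges and features indexed modulo $k$. Let $u_s^{f_i}(c_j)=((j-i)\bmod k)/k$, and let her weight be a uniformly random standard basis vector. Then $\Pr[c_{j+1}\succ_s c_j]=1-1/k$ for every $j$. She can obtain any college by reporting utility $1$ for it and $0$ elsewhere. Whatever her truthful outcome is, some misreport thus has gain probability at least $1-1/k$.
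\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}
The guarantees of HERF and LOICV reduce to finding one good college in a given set. Counting finds one for any number of features, and a median finds a better one for two features. The hardness and impossibility results already appear under a common priority order.

Two questions remain about markets with $m>n$. We have not determined the exact worst-case ratio of HERF there, although for $n=2$ it lies between $1/m^2$ and $2/(m-1)$. We also do not know whether another IC-C algorithm achieves a positive ratio that depends on $n$ alone.

\end{document}
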